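\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}

\title{\textsc{Five Are Few and Six Are Many:\\ The Critical Number of Players in a\\ Dynkin Game with Private Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an $n$-player stopping game in which each player privately observes an independent, driftless Brownian motion. The first to stop receives the value of his process, discounted at a common rate $r\ge0$. For $n=2$ and $r=0$, Gaitsgori and Groenewald proved that every equilibrium with finite payoffs ends the game at time zero. We show that this holds precisely when $n\le5$: for $n\ge6$ and negative starting points, there is a pure equilibrium with positive, finite payoffs. The same threshold decides whether competition destroys the value of waiting when $r>0$. As the starting points tend to zero from below, every equilibrium pays each player at least a fixed fraction of the monopoly value if $n\le5$, whereas all equilibrium payoffs tend to zero if $n\ge6$. Equilibria may be mixed and asymmetric, and the starting points may differ.
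\end{abstract}

\section{Introduction}

In a \textit{preemption game}, several players decide when to act and only the first is rewarded. These are nonzero-sum versions of the stopping games of Dynkin \cite{Dynkin}. A central question about them, going back to Fudenberg \& Tirole \cite{FT}, is how much of the value of waiting survives competition. When the players observe the same process, each of them can act just before his rivals would, and this undercutting tends to move the first action to the point where it barely breaks even.

Private information weakens this mechanism, because a player no longer knows when his rivals are about to act. Lambrecht \& Perraudin \cite{LP} study privately known costs, and Hopenhayn \& Squintani \cite{HS} study private states that improve over time. Gorno \& Iachan \cite{GI} consider a discounted race in which each firm privately observes a diffusion. They construct stationary equilibria for a family of priors and give conditions for convergence to them. In a model with Poisson signals, Bai \cite{Bai} shows that the range of priors for which a learning equilibrium can exist shrinks as players are added. For zero-sum games with private information see \cite{DMP} and \cite{GenGru}, and for recent work on multi-player games with a publicly observed process see \cite{CO} and \cite{HL}.

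Our starting point is the paper of Gaitsgori \& Groenewald \cite{GG}. There, two players observe independent Brownian motions and there is no discounting. For a linear reward, the authors prove an impossibility theorem: equilibria with infinite payoffs abound, but every equilibrium with finite payoffs ends the game immediately. The reason is that a player who waits at all is still waiting at time $t$ with probability at least of order $t^{-1/2}$, which is just enough for his opponent to earn an unbounded amount. They extend the infinite-payoff equilibria to $n$ players, but not the impossibility theorem. Indeed, with two opponents the same estimate gives only $t^{-1}$, which is compatible with finite payoffs. They also propose the discounted game for future research.

This suggests that two players are a borderline case and that three should behave differently. We show instead that the change occurs \textit{between five and six players}. Throughout, the Brownian motions are driftless, the reward is linear, and the discount rate $r$ is the same for everybody. When $r=0$, the impossibility theorem holds for $n\le5$ and fails for every $n\ge6$. When $r>0$, the same threshold answers the question raised above. Suppose that all players start slightly below the break-even point. If there are at most five of them, then in every equilibrium each earns at least a fixed fraction of what he would earn alone. If there are six or more, then in every equilibrium the payoffs are at most a constant times the largest initial distance from break-even. Our title alludes to Selten \cite{Selten}, who found a critical number of competitors in an unrelated model of cartels.

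The number six comes from comparing two classical facts about square-root boundaries: the tails of their hitting times, as in Breiman \cite{Breiman}, and their optimality for power discounting, as in Shepp \cite{Shepp}. By itself, this comparison concerns only symmetric, self-similar play. Most of our work goes into showing that it governs all equilibria. For this we prove that equilibrium boundaries differ by no more than the starting points do, and then apply a maximum principle in logarithmic time. The latter rests on the description of killed Brownian motion by Ekstr\"om \& Janson \cite{EJ}.

Section \ref{sec_model} describes the model. Section \ref{sec_main} states the main theorem and outlines its proof, which is given in Section \ref{sec_proof}. Section \ref{sec_ram} records some consequences. The technical lemmas are proved in Section \ref{sec_tech}, and Section \ref{sec_future} lists open questions.

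\section{Model}\label{sec_model}

Fix $n\ge2$, a discount rate $r\ge0$ and starting points $x=(x_1,\dots,x_n)\in\R^n$. We write $|x|\coloneqq\max_i|x_i|$, and $x<0$ means that every $x_i$ is negative. Player $i$ observes $X^i\coloneqq x_i+W^{(i)}$, where $W^{(i)}$ is a standard Brownian motion. At time zero he also observes a uniform random variable, which he may use to randomize. All the Brownian motions and uniform variables are independent.

A \textit{strategy} of player $i$ is a stopping time $\tau_i\in[0,\infty]$ of the usual augmentation of his own filtration. It is \textit{pure} if it does not use the uniform variable. The payoffs are
\[
J_i\coloneqq\ex\left[e^{-r\tau_i}X^i_{\tau_i}\,\xi_i\right],\qquad
\xi_i\coloneqq\frac{\one_{\{\tau_i=\min_j\tau_j<\infty\}}}{\#\{j:\tau_j=\tau_i\}},
\]
with $J_i=-\infty$ if the negative part is not integrable. The case $n=2$, $r=0$ is the linear game of \cite{GG}.

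\begin{definition}
A profile $(\tau_1,\dots,\tau_n)$ is an equilibrium if no player can increase his payoff by changing his own strategy. An equilibrium is finite if all payoffs are finite. It is trivial if some player stops at time zero almost surely.
\end{definition}

If $r>0$, every equilibrium is finite. A player without competitors then stops at the level $b_\infty\coloneqq(2r)^{-1/2}$, and his \textit{monopoly value} is
\begin{equation}\label{monopoly}
u_\infty(z)=b_\infty e^{z/b_\infty-1}\ \text{ for }z\le b_\infty,\qquad u_\infty(z)=z\ \text{ for }z\ge b_\infty .
\end{equation}
In particular, $u_\infty(0)$ is a constant multiple of $r^{-1/2}$.

A \textit{boundary} is a lower semicontinuous function $b:(0,\infty)\to(0,\infty]$. For a standard Brownian motion $W$ and $z\in\R$, let
\[
\sigma(z,b)\coloneqq\inf\{t>0:z+W_t\ge b(t)\}.
\]
The pair $(z,b)$ is \textit{admissible} if $\sigma(z,b)>0$ almost surely, and its \textit{survival function} is $t\mapsto\pr(\sigma(z,b)>t)$. We denote the standard normal density and distribution function by $\varphi$ and $\Phi$.

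\section{Main results}\label{sec_main}

\begin{theorem}\label{main}
There is an absolute constant $C$ for which the following holds.
\begin{enumerate}[label=\Roman*.]
\item Let $n\ge2$, $r\ge0$ and $x\in\R^n$. In every finite, non-trivial equilibrium there are boundaries $b_1,\dots,b_n$ such that $\tau_i=\inf\{t>0:X^i_t\ge b_i(t)\}$ almost surely on $\{\tau_i>0\}$, and
\begin{equation}\label{sandwich}
b_j\le b_i\le b_j+(x_i-x_j)\qquad\text{whenever }x_i\ge x_j .
\end{equation}
If $x<0$, every finite equilibrium is pure and non-trivial, and one exists when $r>0$.

\item Let $2\le n\le5$.
\begin{enumerate}[label=(\alph*)]
\item If $r=0$, every finite equilibrium is trivial. In particular, there is none when $x<0$.
\item If $r>0$ and $x<0$, then in every equilibrium each player with $x_i\ge-r^{-1/2}$ receives at least $C^{-1}r^{-1/2}$.
\item If $r>0$ and $x=0$, there is a pure equilibrium in which each player receives at least $C^{-1}r^{-1/2}$.
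\end{enumerate}

\item Let $n\ge6$.
\begin{enumerate}[label=(\alph*)]
\item If $r>0$ and $x\in\R^n$, then in every equilibrium each player receives at most $C|x|$. When $x=0$, every equilibrium is trivial.
\item If $r=0$ and $x<0$, there is a pure equilibrium in which all payoffs lie in $(0,C|x|]$.
\end{enumerate}
\end{enumerate}
\end{theorem}

As in \cite{GG}, a player's opponents affect him only through a discount function. Given a profile, set
\[
c_i(t)\coloneqq e^{-rt}\prod_{j\ne i}\pr(\tau_j\ge t)\ \text{ for }0<t<\infty,\qquad c_i(0)\coloneqq c_i(0+),\qquad c_i(\infty)\coloneqq0 .
\]
This function is left-continuous and non-increasing. We define
\[
U_i(t,z)\coloneqq\sup_\tau\ex\left[c_i(t+\tau)(z+W_\tau)^+\right]
\]
and, where $c_i(t)>0$,
\[
u_i(t,z)\coloneqq U_i(t,z)/c_i(t),\qquad b_i(t)\coloneqq\inf\{z:u_i(t,z)=z\}.
\]
Let $\cC$ be the class of convex, non-decreasing, $1$-Lipschitz functions $v:\R\to(0,\infty)$ with $v(z)\ge z$. For $v\in\cC$, the ratio $v(z)/z$ is non-increasing on $(0,\infty)$ and tends to $1$.

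Lemma \ref{lem_best} shows that, in a finite non-trivial equilibrium, $u_i(t,\cdot)\in\cC$ and $J_i=U_i(0,x_i)>0$. It also shows that $(x_i,b_i)$ is admissible and that player $i$ stops at $b_i$ unless he stops at time zero. If $S_i$ denotes the survival function of $(x_i,b_i)$, we therefore have
\begin{equation}\label{basic}
c_i(t)=c_i(0)\,e^{-rt}\prod_{j\ne i}S_j(t-),\qquad b_i(t)\ge u_i(t,0).
\end{equation}

\subsection{Outline and Intuition}

Suppose that $r=0$ and that everybody stops at $a\sqrt t$. Each survival function then decays like some power $t^{-\beta(a)}$. On the other hand, $a\sqrt t$ is the optimal boundary for some discount function $t^{-\theta(a)}$. Equilibrium requires $\theta(a)=(n-1)\beta(a)$. Numerically, the smallest value of $\theta/\beta$ is about $4.15$, so four opponents are too few and five are enough. We do not use this figure; Lemma \ref{lem_num} proves the two inequalities that we need.

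\underline{To prove Part I}, we look at the set of times at which $b_1$ exceeds $b_2$ by more than \eqref{sandwich} allows. On this set player 2 has the lower boundary, so he accumulates more hazard of stopping than player 1. But player 1 chooses the higher boundary only if he accumulates less hazard of being preempted, which is the opposite inequality. Lemma \ref{lem_key} makes this precise on $(0,T)$, up to an error that we remove by letting $T\to\infty$. It follows that all survival functions decay in nearly the same way once $t\gg|x|^2$.

\underline{The proof of Part II} considers a time at which $t^\beta S_1(t)$ is minimal over a long window. The past of $S_1$ then bounds $b_1$ from above, and its future bounds $b_1$ from below. For $n\le5$ these bounds are incompatible, whatever $\beta$ is. This forces the survival functions to decay very slowly until discounting takes effect.

\underline{The proof of Part III} applies the reverse argument at a maximum of $t\,c_1(t)$. It shows that $c_1(t)\le C|x|^2/t$, uniformly in $r>0$.

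\section{Proof of Theorem \ref{main}}\label{sec_proof}

We prove the three parts in turn. The lemmas of Section \ref{sec_tech} do not depend on the arguments of this section. The letter $C$ denotes a positive constant that may change from line to line. It is absolute, except in Steps 3--5 of the first subsection, where it may depend on the equilibrium.

\subsection{Proof of I}

The form of the strategies is given by Lemma \ref{lem_best}. If $x<0$, stopping at time zero has a strictly negative payoff, so nobody does so in a finite equilibrium. Such an equilibrium is therefore non-trivial and pure. Existence for $r>0$ is Lemma \ref{lem_limit}(ii). It remains to prove \eqref{sandwich}. Since the labels are arbitrary, it suffices to show that
\[
b_1\le b_2+d,\qquad d\coloneqq(x_1-x_2)^+ .
\]

\step{1} For $T>0$, let $\ell_i(z)\coloneqq\partial_z\log u_i(T,z)$ and define
\begin{equation}\label{def_kappa}
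\begin{split}
w(z)&\coloneqq u_1(T,z)\exp\left(-\int_z^\infty(\ell_2-\ell_1)^+\right),\\
\kappa(T)&\coloneqq\frac{\int_{-\infty}^0|z|e^{-z^2/2T}\,w(z)\,dz}{\int_{-\infty}^0|z|e^{-z^2/2T}\,u_1(T,z)\,dz}.
\end{split}
\end{equation}
Since $\ell_i(z)\le1/z$ for $z>0$, we have for every $a>0$
\begin{equation}\label{tail_int}
\int_a^\infty(\ell_2-\ell_1)^+\le\int_a^\infty\left(\frac1z-\ell_1(z)\right)dz=\log\frac{u_1(T,a)}{a}\le\frac{u_1(T,0)}a .
\end{equation}
Lemma \ref{lem_key} states that
\begin{equation}\label{key}
\pr\big(\sigma(x_1,b_1\wedge(b_2+d))\ge T\big)\ge\kappa(T)\,S_1(T-).
\end{equation}
By Lemma \ref{lem_tail}(ii), it is thus enough to show that $\limsup_{T\to\infty}\kappa(T)=1$.

We use the following remark. Suppose that $u_1(T,\cdot)$ and $u_2(T,\cdot)$ converge pointwise, along a sequence of times, to the same member of $\cC$. By convexity their derivatives converge almost everywhere, so \eqref{tail_int} gives $w/u_1(T,\cdot)\to1$ pointwise. The same is true after the rescaling $v\mapsto T^{-1/2}v(\sqrt T\,\cdot)$.

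\step{2} Let $r>0$. Then $u_j\le u_\infty$ and $b_j\le b_\infty$ for every $j$. By Lemma \ref{lem_killed}(a), for each $K$,
\[
\pr\big(x_j+W_T>-K\mid\sigma(x_j,b_j)>T\big)\le\pr\big(x_j+W_T>-K\mid x_j+W_T<b_\infty\big)\longrightarrow0 .
\]
Nobody stops below zero, so $S_j(T+s)/S_j(T)\to1$ for every $s$. Hence $c_i(T+s)/c_i(T)\to e^{-rs}$, and $u_i(T,\cdot)\to u_\infty$. As $|z|u_\infty(z)$ is integrable on $(-\infty,0)$, dominated convergence gives $\kappa(T)\to1$.

\step{3} In Steps 3--5, let $r=0$. We first show that
\begin{equation}\label{moderate}
u_1(T_k,0)\le C\sqrt{T_k}\qquad\text{for some sequence }T_k\to\infty .
\end{equation}
Since $c_j(t)\,\ex(x_j+W_t)^+\le J_j<\infty$, we have $c_j(t)\le Ct^{-1/2}$ for all $j$. Multiplying these bounds gives $\prod_jS_j(t-)\le Ct^{-p}$, where $p\coloneqq n/(2n-2)>1/2$. Choose $\theta>1/2$ and $\eps>0$ with $\theta+\eps<p$.

Suppose that \eqref{moderate} fails. Then $b_1(t)/\sqrt t\to\infty$ by \eqref{basic}, so $S_1(2t)/S_1(t)\to1$ by Lemma \ref{lem_killed}(b), and $S_1(t)\ge t^{-\eps}$ for large $t$. It follows that $t^\theta c_1(t)\to0$. This function is upper semicontinuous, so there are arbitrarily large $T$ at which it attains its maximum over $[T,\infty)$. At such times
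\[
u_1(T,0)\le\sqrt T\;\ex\Big[\sup_{s\ge0}\,(1+s)^{-\theta}W_s^+\Big],
\]
and the expectation is finite. This contradiction proves \eqref{moderate}.

By Lemma \ref{lem_killed}(b), waiting until time $2T$ gives $u_i(T,-\sqrt T)\ge\sqrt T/C$ for large $T$. Hence $\ell_2\le C/\sqrt T$ on $[-\sqrt T,\sqrt T]$. Together with \eqref{tail_int} for $a=\sqrt T$, this shows that $w\ge\sqrt T/C$ on $[-\sqrt T,0]$ when $T=T_k$. Therefore $\limsup\kappa(T)>0$, and this holds for every ordered pair of players.

\step{4} For positive non-increasing functions, write $f\approx g$ if there is $\gamma\in(0,\infty)$ such that
\begin{equation}\label{def_approx}
\limsup_{t\to\infty}\frac{f((1+h)t)}{g(t)}\le\gamma
\quad\text{and}\quad
\limsup_{t\to\infty}\frac{g((1+h)t)}{f(t)}\le\frac1\gamma
\qquad\text{for all }h>0 .
\end{equation}
This is an equivalence relation. We claim that $S_1\approx S_2$, and hence $c_1\approx c_2$. The claim is symmetric, so in this step we may assume that $x_1\ge x_2$. Let $F_1,\dots,F_4$ be the survival functions, from the starting point $x_1$, of
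\[
B_1=b_1,\qquad B_2=b_1\wedge(b_2+d),\qquad B_3=(b_1\wedge b_2)+d,\qquad B_4=b_2+d .
\]
Then $F_1=S_1$ and $F_4=S_2$. By \eqref{key}, Step 3 and Lemma \ref{lem_tail}(i), we have $F_2\approx F_1$. The same argument for the ordered pair $(2,1)$, translated by $d$, gives $F_3\approx F_4$.

Finally, $B_2\le B_3\le B_2+d$. Let $H_T$ be the probability that a Brownian motion started from $-1$ at time $1$ stays below $B_3$ until time $T$. Lemma \ref{lem_killed}(c),(d) gives $F_3(T)\le CH_T$. Paths that survive $B_2$ until time $1$ and are then below $-1-d$ give $F_2(T)\ge H_T/C$. So Lemma \ref{lem_tail}(i) yields $F_2\approx F_3$, and the claim follows.

\step{5} By Helly's theorem and Lemma \ref{lem_killed}(b), we may assume that the functions $c_1(T_k\,\cdot)/c_1(T_k)$ converge on $[1,2]$ to a positive monotone limit. Replace $T_k$ by $\lambda T_k$, where $\lambda\in(1,2)$ is a continuity point of the limit. This preserves \eqref{moderate}, because $U_1$ is non-increasing in time. Write $T=T_k$, and let $o(1)$ denote terms that vanish when first $k\to\infty$ and then $h\downarrow0$. We now have $c_1((1\pm h)T)=(1+o(1))c_1(T)$. As $c_1\approx c_2$, it follows for $\{i,j\}=\{1,2\}$ that
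\[
\frac{c_j((1+h)t)}{c_j((1+h)T)}\le(1+o(1))\frac{c_i(t)}{c_i(T)}\qquad\text{uniformly in }t\ge T .
\]
Brownian scaling gives $u_j((1+h)T,\sqrt{1+h}\,z)\le(1+o(1))\,u_i(T,z)$. Removing the discounting on $[T,(1+h)T]$ and using Jensen's inequality gives
\[
u_j(T,z)\le\ex\,u_j\big((1+h)T,z+W_{hT}\big)\le u_j((1+h)T,z)+\sqrt{hT}.
\]
Consequently, along a subsequence, the two functions $T^{-1/2}u_i(T,\sqrt T\,\cdot)$ have the same pointwise limit. It is finite by \eqref{moderate} and positive by Lemma \ref{lem_killed}(b). Step 1 and dominated convergence give $\kappa(T_k)\to1$ along this subsequence. This proves Part I. \qed

\medskip
The next two subsections use Part I in the following form.

\begin{corollary}\label{cor_sym}
For every $\eps>0$ there is $K=K(\eps)\ge1$ with the following property. In any finite non-trivial equilibrium, if $i\ne j$, $t\ge K\max(x_i^2,x_j^2)$ and $0<t<t'$, then
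\[
\left|\log\frac{S_i(t')}{S_i(t)}-\log\frac{S_j(t')}{S_j(t)}\right|\le\eps
\qquad\text{and}\qquad S_j(t'-)\le e^{\eps}S_j(t').
\]
\end{corollary}

\begin{proof}
Label the two players so that $d=x_1-x_2\ge0$, and suppose first that $t'\le2t$. Let $\rho_i$ be the law of $x_i+W_t$ given $\sigma(x_i,b_i)>t$. Let $H_i(z)$ be the probability of staying below $b_i$ on $(t,t']$ from position $z$ at time $t$, so that $S_i(t')/S_i(t)=\rho_i(H_i)$. By \eqref{sandwich} and Lemma \ref{lem_killed}(a), $\rho_1$ lies stochastically between $\rho_2$ and its translate by $d$, and $H_2\le H_1\le H_2(\cdot-d)$. Therefore
\[
\rho_1(H_1)\le\rho_2\big(H_2(\cdot-d)\big),\qquad\rho_2(H_2)\le\rho_1\big(H_1(\cdot-d)\big).
\]
By Lemma \ref{lem_killed}(c), the density of $\rho_i$ satisfies $\rho_i(z+d)\le e^{(x_i-z)d/t}\rho_i(z)$. Since $d\le2\sqrt t$, the tail bound in the same lemma gives
\[
\rho_i\big(H_i(\cdot-d)\big)-\rho_i(H_i)\le\int\big(e^{(x_i-z)^+d/t}-1\big)\rho_i(dz)\le Cd/\sqrt t .
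\]
Both ratios are bounded below by Lemma \ref{lem_killed}(b), so their logarithms differ by at most $Cd/\sqrt t$. Summing over dyadic intervals extends this to all $t'$ and proves the first assertion. The second follows by letting $t\uparrow t'$, because $S_i$ and $S_j$ have no common jump (Lemma \ref{lem_best}).
\end{proof}

\subsection{Proof of II}

Let $n\le5$ and consider a finite non-trivial equilibrium. Let $\eps\in(0,1)$ be an absolute constant, to be fixed in Step 1, and let $K=K(\eps)$. Call an interval $[t_a,t_b]\subset(0,\infty)$ \textit{regular} if $rt_b\le\eps$ and each player $j$ satisfies $Kx_j^2\le t_a$ or $S_j(t_b)\ge e^{-\eps}$. Steps 1 and 2 show that, on regular intervals,
\begin{equation}\label{slow}
S_i(t_b)\ge C^{-1}(t_a/t_b)^{1/10}S_i(t_a)\qquad\text{for all }i .
\end{equation}
This is clear if $S_i(t_b)\ge e^{-\eps}$, so we take $i=1$ and assume $Kx_1^2\le t_a$. Put $y(s)\coloneqq-\log S_1(e^s)$ on $[s_a,s_b]\coloneqq[\log t_a,\log t_b]$. By Lemma \ref{lem_killed}(b), there is an absolute constant $\Lambda$ with $y(s+1)-y(s)\le\Lambda$ for $s\ge s_a$.

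\step{1} We claim that there are $\delta,\eps,L>0$ such that no $s_*\in[s_a+L,s_b-L]$ and $\beta\in[1/10,\Lambda+1]$ satisfy
\begin{equation}\label{touch}
y(s)-y(s_*)\le\beta(s-s_*)+\delta|s-s_*|\qquad\text{for all }|s-s_*|\le L .
\end{equation}
It suffices to treat a fixed $\beta$. Indeed, constants that work for $\beta$ also work, with $\delta$ halved, for all slopes within $\delta/2$ of $\beta$, and we may pass to a finite subcover.

Take $\nu,\theta,a$ and $\rho$ from Lemma \ref{lem_num}(ii), and choose $\delta$ with $\nu/2<\beta-\delta$ and $4(\beta+\delta)<\theta$. Suppose that \eqref{touch} holds, and write $t_*=e^{s_*}$ and $t_-=t_*e^{-L}$.

We first use the past. On $[t_-,t_*]$, \eqref{touch} says that $S_1(t)\ge S_1(t_*)(t_*/t)^{\beta-\delta}$. Let $Q$ and $q_\nu$ be as in Lemma \ref{lem_compare}, for the pair $(x_1,b_1)$. By Lemma \ref{lem_killed}(a),
\[
Q(t_-,z)\ge S_1(t_-)\,\Phi(\zeta)\ge S_1(t_*)\,e^{\nu L/2}\,q_\nu(\zeta-1),\qquad\zeta\coloneqq\frac{z-x_1}{\sqrt{t_-}} .
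\]
The last inequality holds for large $L$, since $q_\nu(\zeta-1)/\Phi(\zeta)$ is bounded by \eqref{q_tails}. Lemma \ref{lem_compare}, with $z_0=x_1+\sqrt{t_-}\le2\sqrt{t_-}$, gives $Q(t_*,z_0+A(\nu)\sqrt{t_*})\ge S_1(t_*)$. By Theorem \ref{thm_EJ}(ii), for large $L$,
\begin{equation}\label{b_low}
b_1(t_*)\le\big(A(\nu)+2e^{-L/2}\big)\sqrt{t_*}<a\sqrt{t_*} .
\end{equation}

We now use the future. Player 1 has at most four opponents. Regularity, Corollary \ref{cor_sym} and \eqref{touch} therefore give
\[
\frac{c_1(t)}{c_1(t_*)}\ge e^{-9\eps}\left(\frac{S_1(t)}{S_1(t_*)}\right)^4\ge e^{-9\eps}\left(\frac{t_*}t\right)^\theta,\qquad t_*\le t\le t_*e^L .
\]
By Brownian scaling and the choice of $\rho$,
\[
u_1(t_*,a\sqrt{t_*})\ge e^{-9\eps}\sqrt{t_*}\;\ex\left[\frac{(a+W_\rho)^+}{(1+\rho)^\theta}\one_{\{1+\rho\le e^L\}}\right]>a\sqrt{t_*}
\]
if $L$ is large and $\eps$ is small. This contradicts \eqref{b_low}.

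\step{2} Choose a convex $C^1$ function $\psi$ on $(-\infty,s_b]$ whose derivative is $(\delta/L)$-Lipschitz, equals $\Lambda+1$ on $[s_b-L-1,s_b]$, and equals $1/10$ on $(-\infty,s_b-L_0]$. Here $L_0$ is an absolute constant. The upper semicontinuous function $y-\psi$ attains its maximum over $[s_a,s_b]$ at some $s_*$.

If $s_*\in[s_a+L,s_b-L]$, then \eqref{touch} holds with $\beta=\psi'(s_*)$, which is impossible. If $s_*>s_b-L$ and $s_*\ge s_a+1$, then $y-\psi$ is larger at $s_*-1$, which is also impossible. So $s_*\le s_a+L+1$, and
\[
y(s_b)-y(s_a)\le y(s_*)-y(s_a)+\psi(s_b)-\psi(s_*)\le\tfrac1{10}(s_b-s_a)+C .
\]
This is \eqref{slow}.

\medskip\noindent\textbf{Proof of IIa:} If $r=0$, then $[K|x|^2+1,t]$ is regular for every large $t$. By \eqref{slow} and \eqref{basic}, $t^{2/5}c_1(t)$ stays bounded away from zero as $t\to\infty$. Hence $J_1\ge c_1(t)\,\ex(x_1+W_t)^+\to\infty$, which contradicts finiteness. The statement about $x<0$ follows from Part I.

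\medskip\noindent\textbf{Proof of IIb:} Let $r>0$, $x<0$ and $t_1\coloneqq\eps/r$. A player cannot stop before reaching zero, so there is an absolute $\eps_1\in(0,1)$ with $S_j(\eps_1x_j^2)\ge e^{-\eps}$. Remove the $n$ windows $(\eps_1x_j^2,Kx_j^2)$ from $(0,t_1]$. Every compact interval in what remains is regular. On each window, every $S_i$ decreases by at most an absolute factor, by Lemma \ref{lem_killed}(b). Multiplying these estimates, we obtain \eqref{slow} for all $0<t_a\le t_b\le t_1$. Thus
\[
b_i(t)\ge u_i(t,0)\ge\frac{c_i(t_1)}{c_i(t)}\,\ex W_{t_1-t}^+\ge C^{-1}\sqrt{t_1}\,(t/t_1)^{2/5},\qquad t\le t_1/2 .
\]
By scaling, $\tau_i/t_1$ is stochastically larger than
\begin{equation}\label{dominate}
\vartheta_0\coloneqq\tfrac12\wedge\inf\{s>0:W_s\ge C^{-1}s^{2/5}\}.
\end{equation}
The law of the iterated logarithm gives $\vartheta_0>0$ almost surely, and then $\pr(\vartheta_0=1/2)>0$ by Lemma \ref{lem_killed}(b). Hence $c_i(t_1/2)\ge1/C$. If $x_i\ge-r^{-1/2}$, we conclude that
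\[
J_i\ge c_i(t_1/2)\,\ex(x_i+W_{t_1/2})^+\ge C^{-1}r^{-1/2}.
\]

\medskip\noindent\textbf{Proof of IIc:} By Part I there are equilibria for the starting points $(-1/k,\dots,-1/k)$. Pass to a subsequence that converges in law. By \eqref{dominate}, the limiting stopping times are almost surely positive. Lemma \ref{lem_limit}(i) shows that they form an equilibrium for $x=0$ and that the payoffs converge. This equilibrium is pure by Part I. \qed

\subsection{Proof of III}

\noindent\textbf{Proof of IIIa:} A trivial equilibrium pays at most $|x|$, so consider a non-trivial one. Write $q=q_{2/5}$. By Lemma \ref{lem_num}(i), we can fix $\eps>0$ with $e^{2\eps}q(0.85)<1$. Take any $t_0>0$ with $t_0\ge K(\eps)|x|^2$. We claim that, for a large absolute constant $M$,
\begin{equation}\label{fast}
c_i(t)\le Mt_0/t\qquad\text{for all }t>0\text{ and all }i .
\end{equation}
Let $i=1$. The bound is clear for $t\le t_0$. Since $r>0$, the function $t\,c_1(t)$ attains its maximum over $[t_0,\infty)$ at some $t_*$. Suppose that $t_*c_1(t_*)>Mt_0$, so that $t_*>Mt_0$.

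For $t\ge t_*$ we have $c_1(t)/c_1(t_*)\le t_*/t$. Theorem \ref{thm_shepp} therefore gives $b_1(t_*)\le0.84\sqrt{t_*}$.

For $t\in[t_0,t_*]$, Corollary \ref{cor_sym} and the inequality $n-1\ge5$ give
\[
\frac{S_1(t)}{S_1(t_*)}\le e^{2\eps}\left(\frac{c_1(t)}{c_1(t_*)}\right)^{1/(n-1)}\le e^{2\eps}\left(\frac{c_1(t)}{c_1(t_*)}\right)^{1/5}\le e^{2\eps}\left(\frac{t_*}t\right)^{1/5}.
\]
At $t=t_0$ the last bound improves by the factor $M^{-1/5}$. Moreover, Lemma \ref{lem_killed}(c) and \eqref{q_tails} give $Q(t_0,z)\le CS_1(t_0)\,q(z/\sqrt{t_0}+2)$. If $M^{1/5}\ge C$, the upper bound of Lemma \ref{lem_compare} applies with $z_0=-2\sqrt{t_0}$. It yields
\[
S_1(t_*)=Q\big(t_*,0.84\sqrt{t_*}\big)\le e^{2\eps}S_1(t_*)\,q\big(0.84+2M^{-1/2}\big).
\]
For $M\ge200^2$ this contradicts the choice of $\eps$, and \eqref{fast} follows. Hence
\[
0<J_i\le|x|+\ex\Big[\sup_{t>0}\,\min(1,Mt_0/t)\,W_t^+\Big]\le|x|+C\sqrt{t_0}.
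\]
If $x\ne0$, take $t_0=K(\eps)|x|^2$. If $x=0$, letting $t_0\downarrow0$ shows that no non-trivial equilibrium exists.

\medskip\noindent\textbf{Proof of IIIb:} Fix $x<0$, take equilibria for the rates $r=1/k$, and pass to a subsequence that converges in law. The limiting times are positive, since nobody stops before reaching zero. By \eqref{fast}, stopping after time $T$ contributes at most $Mt_0\,\ex[\sup_{t\ge T}W_t^+/t]$ to a payoff. This tends to zero uniformly in $k$. By Lemma \ref{lem_limit}(i), the limit is an equilibrium for $r=0$ with payoffs at most $C|x|$. It is pure by Part I, and its payoffs are positive by Lemma \ref{lem_best}. \qed

\section{Ramifications and Extensions}\label{sec_ram}

\subsection{Ramifications of Theorem \ref{main}}

Parts II and III show that the discounted and undiscounted games are complementary.

\begin{corollary}
For $n\ge2$ and $r>0$, the following are equivalent:
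\begin{enumerate}[label=(\roman*)]
\item $n\le5$;
\item the undiscounted game has no finite non-trivial equilibrium, for any starting points;
\item the game with rate $r$, started at $x=0$, has a non-trivial equilibrium.
\end{enumerate}
\end{corollary}

It is pointed out in \cite{GG} that two players who are restricted to stopping times with finite mean must end the game at once in equilibrium. With six or more players, the game can have a positive and finite expected duration, although no single stopping time has finite mean.

\begin{corollary}
Let $n\ge6$, $r=0$ and $x<0$. In the equilibrium constructed in the proof of IIIb, we have $0<\ex[\min_i\tau_i]\le Cn|x|^2$, while $\ex[\tau_i]=\infty$ for every $i$.
\end{corollary}

\begin{proof}
Passing to the limit in \eqref{fast} gives $\prod_{j\ne i}\pr(\tau_j>t)\le Mt_0/t$. Multiplying over $i$, we get $\pr(\min_i\tau_i>t)\le(Mt_0/t)^{n/(n-1)}$, and so $\ex[\min_i\tau_i]\le nMt_0$. If $\ex[\tau_i]$ were finite, Wald's identity would give $\ex[X^i_{\tau_i}]=x_i<0$, whereas $X^i_{\tau_i}>0$.
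\end{proof}

\subsection{Different Volatilities and Affine Rewards}

Suppose that player $i$ observes $z_i+v_iW^{(i)}$ and has the reward function $z\mapsto k_i(z-m_i)$, where $v_i,k_i>0$. His reward is then $k_iv_i(x_i+W^{(i)})$ with $x_i=(z_i-m_i)/v_i$. So Theorem \ref{main} applies once his payoff is divided by $k_iv_i$. The critical number of players does not depend on any of these parameters.

\section{Technical results}\label{sec_tech}

We first quote two known results. From here to the end of Lemma \ref{lem_tail}, and in Lemma \ref{lem_compare}, $x$ is a real number and $(x,b)$ is an admissible pair. We write $X=x+W$, $\sigma=\sigma(x,b)$, $S(t)=\pr(\sigma>t)$ and $Q(t,z)=\pr(\sigma>t,\,X_t\le z)$.

\begin{theorem}[Shepp \cite{Shepp}]\label{thm_shepp}
There is a constant $\alpha=0.8399\ldots$ such that $\sup_\tau\ex[(z+W_\tau)/(t+\tau)]=z/t$ whenever $t>0$ and $z\ge\alpha\sqrt t$.
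\end{theorem}

The supremum does not change if $z+W_\tau$ is replaced by its positive part, because one can always wait for a return to zero.

\begin{theorem}[Ekstr\"om \& Janson \cite{EJ}]\label{thm_EJ}\
\begin{enumerate}[label=(\roman*)]
\item There is a countable set $D\subset(0,\infty)$ with $\sigma=\inf\{t\in D:X_t\ge b(t)\}$ almost surely.
\item For $t>0$, we have $Q(t,z)=S(t)$ if, and only if, $z\ge b(t)$.
\item With the infimum taken over stopping times $\gamma\le t$,
\[
Q(t,z)=\inf_\gamma\ex\left[S(t-\gamma)\one_{\{\gamma<t\}}+\one_{\{\gamma=t,\ z+W_t\ge x\}}\right].
\]
\end{enumerate}
\end{theorem}

These are Lemma 6.1, Proposition 3.1 and Theorem 2.6 in the arXiv version of \cite{EJ}. The next lemma collects elementary facts. Its part (a) plays the role that the FKG inequality plays in \cite{GG}.

\begin{lemma}\label{lem_killed}
Let $0<t<t'$.
\begin{enumerate}[label=(\alph*)]
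\item Let $(x',b')$ be admissible, with $x'\ge x$ and $b'\ge b$. Then the law of $X_t$ given $\sigma>t$ is stochastically smaller than the law of $x'+W_t$ given $\sigma(x',b')>t$.
\item $S(t')\ge S(t)\,\pr(X_s<b(s)\text{ for }t<s\le t')$. In particular $S>0$, and $S(2t)\ge S(t)/C$ when $t\ge(x^+)^2$.
\item Given $\sigma>t$, the density of $X_t$ is the $N(x,t)$ density times a non-increasing function, and $X_t^-$ is stochastically smaller than $|x|+\sqrt t\,|Z|$, where $Z$ is standard normal in $\R^3$.
\item The function $H(z)\coloneqq\pr(z+W_{s-t}<b(s)\text{ for }t<s\le t')$ is non-increasing, and $H(z)\le H(-a)(1+z^-/a)$ for all $a>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The likelihood ratio order between two densities is preserved by Gaussian convolution \cite{Karlin}. It is also preserved when they are truncated from above at levels $b(s)\le b'(s)$. This proves the claim when the boundaries are monitored at finitely many times, including $t$. Theorem \ref{thm_EJ}(i) allows us to pass to the limit.

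(b) Apply (a) with $x'=x$ and $b'\equiv\infty$, and then the Markov property. The last probability is at least $\pr(X<0\text{ on }[t,t'])$.

(c) The factor is the probability that a Brownian bridge stays below $b$, which decreases in its endpoint. For the second claim, suppose that $X_t<0$ and that $X$ has a last zero $g<t$. Survival then depends only on the path up to $g$. Given that path, $|X_t|/\sqrt{t-g}$ has the Rayleigh law, which is stochastically smaller than that of $|Z|$. If there is no zero, then $-X$ is a Brownian motion conditioned to stay positive until $t$. Its endpoint is stochastically smaller than that of a three-dimensional Bessel process started at $|x|$.

(d) Monotonicity is clear. For $z<0$, conditioning on the first zero gives $H(z)=|z|\int_0^\infty g(s)e^{-z^2/2s}ds$ for some $g\ge0$. Hence $H(z)/|z|\le H(-a)/a$ for $z\le-a$.
\end{proof}

\begin{lemma}\label{lem_tail}
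Let $(x,b')$ be admissible with $b'\le b$, let $S'$ be its survival function, and put $\kappa\coloneqq\limsup_{T\to\infty}S'(T-)/S(T-)$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa>0$, then $S'\approx S$ in the sense of \eqref{def_approx}.
\item If $\kappa=1$, then $b'=b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that for $h\in(0,1]$ and $\eta>0$ there is $\eta'>0$ with the following property. If $t>x^2$, $t'\ge t_h\coloneqq(1+h)t$, and $E$ is determined by the path up to time $t$, then
\begin{equation}\label{harnack}
\pr(E\mid\sigma>t_h)\ge\eta\quad\Longrightarrow\quad\pr(E\mid\sigma>t')\ge\eta' .
\end{equation}
Let $H$ be as in Lemma \ref{lem_killed}(d), for the interval $(t_h,t']$. Parts (c) and (d) of that lemma give $S(t')\le CS(t_h)H(-\sqrt t)$. Survival on $(t,t_h]$ is less likely from higher positions, so part (a) gives
\[
\pr(X_t>K\sqrt t\mid\sigma>t_h)\le\pr(X_t>K\sqrt t\mid\sigma>t)\le\Phi(1-K)\le\eta/2
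\]
for a suitable $K$. Applying (a) to the process restarted at time $t$, we find that
\[
\pr(E,\sigma>t')\ge H(-\sqrt t)\,\pr\big(E,\sigma>t_h,X_{t_h}\le-\sqrt t\big)\ge H(-\sqrt t)\,\Phi\Big(-\frac{K+1}{\sqrt h}\Big)\frac\eta2\,S(t_h).
\]
This proves \eqref{harnack}.

Let $\sigma'=\sigma(x,b')$ and $F(s,t)\coloneqq\pr(\sigma'>s\mid\sigma>t)$ for $s\le t$. This is non-increasing in $s$. It is non-decreasing in $t$, by Lemma \ref{lem_killed}(a) applied to the boundary that equals $b'$ on $(0,s]$ and $b$ afterwards. Hence $F(s,\infty)$ decreases to a limit $\gamma\ge\kappa$ as $s\to\infty$.

(i) We have $S'(t)/S(t)=F(t,t)\le F(t,\infty)\to\gamma$. Given $h$ and $\eta$, choose $s>x^2$ with $F(s,\infty)-\gamma<\eta'$. For $t>s$, apply \eqref{harnack} to $E=\{s<\sigma'\le t\}$ and let $t'\to\infty$. This shows that $\pr(E\mid\sigma>t_h)<\eta$. Therefore
\[
\liminf_{t\to\infty}\frac{S'(t)}{S(t_h)}\ge\liminf_{t\to\infty}F(t,t_h)\ge F(s,\infty)-\eta\ge\gamma-\eta .
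\]

(ii) Now $F(s,\infty)=1$ for all $s$, so \eqref{harnack} gives $\pr(\sigma'\le s,\,\sigma>2t)=0$ for large $t$. Suppose that $b'(s)<b(s)$. By Theorem \ref{thm_EJ}(ii), the event $\{\sigma>s,\,X_s>b'(s)\}$ has positive probability. On it, survival until $2t$ has positive conditional probability, because $b$ is positive and lower semicontinuous. This is a contradiction.
\end{proof}

We now return to the game. The following deviation handles ties. Given a strategy $\vartheta$ and $\lambda\in(0,1)$, apply $\vartheta$ to the Brownian motion $W_{\lambda t}/\sqrt\lambda$ and multiply the resulting time by $\lambda$. Stop then if the position is non-negative, and never otherwise. Call this strategy $\vartheta^\lambda$. Against any profile, it pays player $i$ at least
\begin{equation}\label{deviation}
\ex\Big[e^{-r\lambda\vartheta}\prod_{j\ne i}\pr(\tau_j>t)\big|_{t=\lambda\vartheta}\,\big(x_i+\sqrt\lambda\,W_\vartheta\big)^+\Big]\ge\ex\Big[c_i(\vartheta)\big(x_i+\sqrt\lambda\,W_\vartheta\big)^+\Big].
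\end{equation}
By Fatou's lemma, the supremum of the right-hand side over $\vartheta$ and $\lambda$ is at least $U_i(0,x_i)$.

\begin{lemma}\label{lem_best}
In a finite non-trivial equilibrium, the following holds for every $i$. The function $c_i$ is positive on $[0,\infty)$, we have $u_i(t,\cdot)\in\cC$ and $J_i=U_i(0,x_i)>0$, and $b_i$ is a boundary with $(x_i,b_i)$ admissible. On $\{\tau_i>0\}$, the time $\tau_i$ is almost surely the first positive time at which $X^i\ge b_i$. No two of the $\tau_i$ have a common atom in $(0,\infty)$.
\end{lemma}

\begin{proof}
We drop the index $i$. The payoff of a strategy $\vartheta$ has the form $\ex[\tilde c(\vartheta)X_\vartheta]$, where $c(t)/n\le\tilde c(t)\le c(t)$ for $t>0$, and $\tilde c(t)<c(t)$ at the jumps of $c$. By \eqref{deviation}, $U(0,x)\le J<\infty$. Up to a null set, the event $\{\tau>0\}$ depends only on the uniform variable. So $\tau$ conditioned on this event is again a best response, and we work with this conditioned strategy. We have
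\[
J=\ex[\tilde c(\tau)X_\tau]\le\ex[c(\tau)X_\tau^+]\le U(0,x)\le J .
\]
Hence $\tau$ is optimal for $U(0,x)$, and
\begin{equation}\label{no_loss}
\tilde c(\tau)X_\tau=c(\tau)X_\tau^+\quad\text{almost surely}.
\end{equation}

Let $T>0$ be the smallest of the essential suprema of $\tau_1,\dots,\tau_n$. For $t<T$ we have $c(t+)>0$, and $u(t,\cdot)\in\cC$ follows from the definition. Thus $b(t)>0$, and $u(t,z)=z$ exactly when $z\ge b(t)$.

To see that $b$ is lower semicontinuous on $(0,T)$, let $0<z<b(t)$. Some strategy $\vartheta>0$ earns more than $c(t)z$ from $(t,z)$. For $s\uparrow t$ we have $U(s,z)\ge U(t,z)$ and $c(s)\to c(t)$. For $h\downarrow0$ we have
\[
U(t+h,z)\ge\ex\big[c(t+\vartheta)(z+W_\vartheta)^+\one_{\{\vartheta>h\}}\big]-\sqrt h .
\]
So $z<b(s)$ for all $s$ near $t$.

Optimality gives $X_\tau\ge b(\tau)$ on $\{\tau<T\}$. Next let $\rho$ be a stopping time, and consider the event that $0<\rho<\tau\wedge T$ and $\Delta\coloneqq X_\rho-b(\rho)>0$. On this event, the strong Markov property and the optimality of $\tau$ give
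\[
c(\rho)b(\rho)=U(\rho,b(\rho))\ge\ex\big[c(\tau)(X_\tau-\Delta)^+\mid\mathcal F_\rho\big]\ge c(\rho)X_\rho-\Delta\,\ex[c(\tau)\mid\mathcal F_\rho].
\]
This forces $c(\tau)=c(\rho)$. But if $c$ is constant on $[t,t+h]$, then $u(t,z)\ge\ex(z+W_h)^+>z$ for all $z$, so that $b(t)=\infty$. The event is therefore null. By the optional section theorem, $X\le b$ on $(0,\tau\wedge T)$. As noted in \cite{EJ}, $\sup_{[s,t]}(X-b)$ has no atom at zero for $0<s<t$, since it is the sum of $X_s$ and an independent variable. Hence $\tau\wedge T=\sigma(x,b)\wedge T$. Admissibility follows because $\tau>0$.

Suppose that $T<\infty$. By Lemma \ref{lem_killed}(a), every player has a positive probability of surviving until $T/2$ and then staying negative on $[T/2,T]$. So $\tilde c_i(T)>0$ for all $i$. A player whose essential supremum is $T$ then stops at time $T$ at a negative position with positive probability, contrary to \eqref{no_loss}. Thus $T=\infty$. Finally, $X_\tau>0$ on $\{\tau<\infty\}$, so \eqref{no_loss} shows that $\tau$ has no atom at a jump of $c$.
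\end{proof}

The next lemma is the main tool for asymmetric equilibria. Integrating over the set where one boundary exceeds the other is modeled on $L^1$-contraction arguments for conservation laws \cite{Kruzhkov}.

\begin{lemma}\label{lem_key}
In a finite non-trivial equilibrium, \eqref{key} holds for every $T>0$, with $d=(x_1-x_2)^+$ and $\kappa(T)$ as in \eqref{def_kappa}.
\end{lemma}

\begin{proof}
Let $\sigma_1=\sigma(x_1,b_1)$ and $\sigma_2=\sigma(x_1,b_2+d)$, and let $S_\wedge$ be the survival function of $\sigma_\wedge\coloneqq\sigma_1\wedge\sigma_2$. The pair $(x_2+d,b_2+d)$ is admissible with survival function $S_2$, and $x_1\le x_2+d$. So $\sigma_\wedge>0$. Put $y_i=-\log S_i$ and $y_\wedge=-\log S_\wedge$.

\step{1} By Lemma \ref{lem_killed}(a), for $s<t$ and $i=1,2$,
\[
\pr(\sigma_i\le t\mid\sigma_\wedge>s)\le1-S_i(t)/S_i(s).
\]
Summing over fine partitions gives the inequality of measures
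\[
\frac{\pr(\sigma_\wedge\in dt,\ \sigma_\wedge=\sigma_i)}{S_\wedge(t-)}\le\frac{-dS_i(t)}{S_i(t-)} .
\]
Hence $dy_\wedge\le dy_2$ on $\{b_1\ge b_2+d\}$, and $dy_\wedge\le dy_1$ on $\{b_1\le b_2+d\}$. If $E\subset(0,T)$ is a Borel set such that $b_1\ge b_2+d$ on $E$ and $b_1\le b_2+d$ on $(0,T)\setminus E$, we obtain
\begin{equation}\label{forward}
\log\frac{S_1(T-)}{S_\wedge(T-)}\le\int_E(dy_2-dy_1).
\end{equation}
The remaining steps bound the right-hand side by using the optimality of the boundaries.

\step{2} Fix a partition $\pi=\{0=t_0<\dots<t_N=T\}$, and let $P_k$ be convolution with the $N(0,t_{k+1}-t_k)$ density. For $v\in\cC$ and $\delta\in(0,1]$, put
\[
G_k^\delta v(z)\coloneqq\max\{z,\delta P_kv(z)\}.
\]
This function is in $\cC$. Since $P_kv$ has slope less than one, there is a unique \textit{threshold} in $(0,\infty]$ below which $\delta P_kv(z)>z$ and above which $\delta P_kv(z)<z$. It is infinite exactly when $\delta=1$. Define
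\[
\delta_{i,k}\coloneqq c_i(t_{k+1})/c_i(t_k),\qquad u_{i,N}\coloneqq u_i(T,\cdot),\qquad u_{i,k}\coloneqq G_k^{\delta_{i,k}}u_{i,k+1},
\]
and call the corresponding thresholds $b_{i,k}$. Thus $u_{i,k}$ is the value for player $i$ when, before $T$, he may stop only at points of $\pi$. Let $\mathcal K\coloneqq\{k:b_{1,k}>b_{2,k}+d\}$ and $E_\pi\coloneqq\bigcup_{k\in\mathcal K}[t_k,t_{k+1})$. By \eqref{basic},
\begin{equation}\label{product}
\int_{E_\pi}(dy_2-dy_1)=-\log\prod_{k\in\mathcal K}\frac{\delta_{1,k}}{\delta_{2,k}} .
\end{equation}
Steps 3--5 show that this product is at least $\kappa(T)$.

\step{3} We first raise the thresholds of player 2 by $d$. That is, we find $\delta'_k\in[\delta_{2,k},1]$ such that the functions $v_N\coloneqq u_{2,N}$ and $v_k\coloneqq G_k^{\delta'_k}v_{k+1}$ have thresholds $b_{2,k}+d$. We use backward induction, with the hypothesis that
\begin{equation}\label{shift}
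z\mapsto v_k(z+d)-u_{2,k}(z)\ \text{ is non-decreasing and at most }d .
\end{equation}
This holds for $k=N$ because $u_{2,N}\in\cC$, and it is preserved by convolution. If $b\coloneqq b_{2,k}$ is infinite, take $\delta'_k=\delta_{2,k}=1$. Otherwise put
\[
\delta'_k\coloneqq\frac{b+d}{P_kv_{k+1}(b+d)}\ge\frac{b+d}{P_ku_{2,k+1}(b)+d}\ge\frac b{P_ku_{2,k+1}(b)}=\delta_{2,k}.
\]
The difference in \eqref{shift} then equals $d$ for $z\ge b$. For $z\le b$ it equals
\[
(\delta'_k-\delta_{2,k})P_kv_{k+1}(z+d)+\delta_{2,k}\big(P_kv_{k+1}(z+d)-P_ku_{2,k+1}(z)\big),
\]
which is non-decreasing. This completes the induction.

\step{4} At each date we now use the discount factor that belongs to the lower threshold. Let $\delta^*_k\coloneqq\delta'_k$ for $k\in\mathcal K$, and $\delta^*_k\coloneqq\delta_{1,k}$ otherwise. With $w$ from \eqref{def_kappa}, set $w_N\coloneqq w$ and $w_k\coloneqq G_k^{\delta_k^*}w_{k+1}$. We claim that $w_k\in\cC$ and that
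\begin{equation}\label{ratios}
w_k/u_{1,k}\quad\text{and}\quad w_k/v_k\quad\text{are non-decreasing}.
\end{equation}
Both ratios then tend to $1$ at infinity, so they are at most $1$.

For $k=N$, \eqref{ratios} holds because $(\log w)'=\max(\ell_1,\ell_2)$. Moreover $w(z)/z\to1$, and $w'=\max_i\,(w/u_{i,N})\,u_{i,N}'$ is non-decreasing with values in $[0,1]$. So $w\in\cC$.

Assume the claim for $k+1$. Since $w_{k+1}\le\min(u_{1,k+1},v_{k+1})$, the choice of $\delta^*_k$ makes the threshold of $w_k$ at most $\min(b_{1,k},b_{2,k}+d)$. Below this threshold, the ratios in \eqref{ratios} are constant multiples of $P_kw_{k+1}/P_ku_{1,k+1}$ and $P_kw_{k+1}/P_kv_{k+1}$. These are non-decreasing by the total positivity of the Gaussian kernel \cite{Karlin}. Above it, the ratios are $z/u_{1,k}(z)$ and $z/v_k(z)$, which are also non-decreasing.

\step{5} Fix $\kappa'\in(0,\kappa(T))$ and put
\[
g_k\coloneqq\frac{w_k}{\prod_{l\ge k}\delta^*_l}-\kappa'\frac{u_{1,k}}{\prod_{l\ge k}\delta_{1,l}} .
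\]
Let $g(0,\cdot)\coloneqq g_0$, and $g(t,z)\coloneqq\ex\,g_k(z+W_{t_k-t})$ for $t\in(t_{k-1},t_k]$. All thresholds are positive, so on $[0,T]\times(-\infty,0]$ the function $g$ is a bounded, continuous solution of the backward heat equation. By \eqref{ratios} and total positivity, $g(t,0)\le0$ implies $g(t,\cdot)\le0$ on $(-\infty,0]$.

Suppose that $g(t,0)\le0$ for some $t\in(0,T]$, and take the largest such $t$. Stop a Brownian motion started from $z<0$ at time $t$ when it first reaches zero. Since $g(\cdot,0)>0$ after time $t$, we get
\[
0\ge g(t,z)\ge\ex\Big[g(T,z+W_{T-t})\,\one_{\{z+W<0\text{ on }[0,T-t]\}}\Big].
\]
Integrate this against $|z|t^{-3/2}e^{-z^2/2t}$, which is an entrance law for Brownian motion killed at zero. The result is
\[
\int_{-\infty}^0|z|e^{-z^2/2T}\big(w(z)-\kappa'u_1(T,z)\big)dz\le0,
\]
contrary to $\kappa'<\kappa(T)$. Hence $g_0(0)\ge0$. As $w_0\le u_{1,0}$, this gives
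\[
\kappa'\le\prod_k\frac{\delta_{1,k}}{\delta^*_k}\le\prod_{k\in\mathcal K}\frac{\delta_{1,k}}{\delta_{2,k}} .
\]
So the quantity in \eqref{product} is at most $-\log\kappa(T)$.

\step{6} Let $\eta>0$. By Lusin's theorem there is a compact set $\Gamma\subset(0,T)$ on which $b_1$ and $b_2$ are continuous as maps into $[0,\infty]$, and whose complement in $(0,T)$ has $(dy_1+dy_2)$-measure less than $\eta$. Take partitions with mesh tending to zero that eventually contain each jump time of $c_1$ and $c_2$ in $(0,T)$. Add to them the first point of $\Gamma$ in each cell that meets $\Gamma$. For $t\in\Gamma$, the left endpoint $t_k$ of the cell containing $t$ then lies in $\Gamma$ and tends to $t$.

Since $u_{i,k}\le u_i(t_k,\cdot)$, we have $b_{i,k}\le b_i(t_k)\to b_i(t)$. Conversely, a player at time $t_k$ can wait until $t$ and follow any strategy from there, rounding times before $T$ up to the partition. Fatou's lemma and the left-continuity of $c_i$ give $\liminf u_{i,k}\ge u_i(t,\cdot)$, and so $\liminf b_{i,k}\ge b_i(t)$. Thus $b_{i,k}\to b_i(t)$.

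It follows that $\one_{E_\pi}\to\one_{\{b_1>b_2+d\}}$ on $\Gamma\cap\{b_1\ne b_2+d\}$. For a fine enough partition, $E_\pi$ therefore differs by measure less than $2\eta$ from a set $E$ allowed in \eqref{forward}. The left-hand side of \eqref{forward} is thus at most $-\log\kappa(T)+2\eta$, and $\eta$ is arbitrary.
\end{proof}

For existence, we identify a strategy with the joint law of $(W^{(i)},\tau_i)$ on $C[0,\infty)\times[0,\infty]$. By Baxter \& Chacon \cite{BC}, these laws form a convex, weakly compact set. So do the laws of the \textit{prudent} strategies, by which we mean those with $X^i_{\tau_i}\ge0$ on $\{\tau_i<\infty\}$.

\begin{lemma}\label{lem_limit}\
\begin{enumerate}[label=(\roman*)]
\item Let $(x^k,r^k)\to(x,r)$. Let $\tau^k$ be prudent equilibria for $(x^k,r^k)$, with bounded payoffs, that converge in law to a profile $\tau$ with all $\tau_i>0$ almost surely. Suppose that the contribution of $\{\tau^k_i>T\}$ to the payoff of player $i$ tends to zero as $T\to\infty$, uniformly in large $k$; this is automatic if $r>0$. Then $\tau$ is an equilibrium for $(x,r)$, and the payoffs converge.
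\item If $r>0$ and $x<0$, an equilibrium exists.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider profiles as in (i), but not necessarily equilibria, and assume that their payoffs converge to $(\bar J_1,\dots,\bar J_n)$. Define $c_i$ and $U_i$ from $\tau$. There are two cases.

First, suppose that $U_i(0,x_i)>\bar J_i$ for some $i$. Choose $\vartheta$ and $\lambda$ so that the right-hand side of \eqref{deviation} exceeds $\bar J_i$. The left-hand side is lower semicontinuous in $(x_i,r)$ and the laws of the opponents, by the portmanteau theorem and Fatou's lemma. So $\vartheta^\lambda$ secures a fixed amount above $\bar J_i$ in a neighborhood of the limit.

Second, suppose that $U_i(0,x_i)\le\bar J_i$ for all $i$. Along a subsequence, the shares $\xi^k$ converge in law, jointly with the other variables, to some $\bar\xi\ge0$. We have $\sum_i\bar\xi_i\le1$, and $\bar\xi_i=0$ on $\{\tau_i>\min_j\tau_j\}$. The tail assumption gives
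\[
\bar J_i=\ex\big[e^{-r\tau_i}X^i_{\tau_i}\bar\xi_i\one_{\{\tau_i<\infty\}}\big]\le\ex\big[c_i(\tau_i)X^i_{\tau_i}\big]\le U_i(0,x_i)\le\bar J_i .
\]
Hence $\bar\xi_i=1$ almost surely on $\{\tau_i=\min_j\tau_j<\infty,\ X^i_{\tau_i}>0\}$. By independence, finite ties can occur only at countably many fixed positive times, at which the positions are almost surely non-zero. A tie for first place would thus give $\sum_i\bar\xi_i\ge2$, so it has probability zero. Therefore $\tau$ pays $\bar J_i=U_i(0,x_i)$. No deviation pays more, so $\tau$ is an equilibrium.

In (i) the first case cannot occur, which proves the assertion. For (ii) we use Theorem 3.1 of Reny \cite{Reny}. It gives an equilibrium if the strategy sets are compact and convex, the payoffs are bounded and quasi-concave in a player's own strategy, and the game is better-reply secure. The last condition means that whenever $(\tau,\bar J)$ is a limit of profiles and their payoffs, and $\tau$ is not an equilibrium, some player $i$ can secure a fixed amount above $\bar J_i$ near $\tau$. For prudent strategies and $x<0$, this is the dichotomy just proved. Payoffs are affine in each strategy, and bounded since $r>0$. Finally, every strategy is weakly dominated by a prudent one, so we obtain an equilibrium of the full game.
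\end{proof}

It remains to study the self-similar solutions. For $p>0$, let
\[
\Psi_p(z)\coloneqq\int_0^\infty\lambda^{p-1}e^{\lambda z-\lambda^2/2}\,d\lambda .
\]
Then $\Psi_p'=\Psi_{p+1}$ and $\Psi_p''=z\Psi_p'+p\Psi_p$. For $\nu\in(0,1)$, the function $f_\nu\coloneqq\Psi_{1-\nu}'-z\Psi_{1-\nu}$ satisfies $f_\nu'=-\nu\Psi_{1-\nu}$. It therefore has a single zero $A(\nu)>0$, given by
\begin{equation}\label{def_A}
\nu\int_0^{A(\nu)}\Psi_{1-\nu}(z)\,dz=\Psi_{2-\nu}(0).
\end{equation}
The function $A$ is continuous, and $A(1-)=0$. Let $q_\nu(z)$ be proportional to $e^{-z^2/2}\Psi_{1-\nu}(z)$ for $z\le A(\nu)$, and equal to $1$ for $z\ge A(\nu)$. Then $q_\nu$ is $C^1$ and strictly increasing up to $A(\nu)$. From $e^{-z^2/2}\Psi_{1-\nu}(z)=\int_0^\infty\lambda^{-\nu}e^{-(\lambda-z)^2/2}d\lambda$ we obtain
\begin{equation}\label{q_tails}
C_\nu^{-1}e^{-(|z|+1/2)^2/2}\le q_\nu(z)\le C_\nu e^{-z^2/2},\qquad z\le0 .
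\end{equation}
The same formula shows that $Q_\nu(t,z)\coloneqq t^{-\nu/2}q_\nu(z/\sqrt t)$ solves the heat equation for $z<A(\nu)\sqrt t$.

\begin{lemma}\label{lem_compare}
Let $0<t_-<t_*$, $m>0$ and $z_0\in\R$. Suppose that $S(t)\ge mt^{-\nu/2}$ on $[t_-,t_*]$, and that $Q(t_-,z)\ge mQ_\nu(t_-,z-z_0)$ for all $z$. Then $Q(t_*,z)\ge mQ_\nu(t_*,z-z_0)$ for all $z$. The same holds with all three inequalities reversed.
\end{lemma}

\begin{proof}
By Theorem \ref{thm_EJ}(iii) and dynamic programming,
\[
Q(t_*,z)=\inf_{\gamma\le t_*-t_-}\ex\left[S(t_*-\gamma)\one_{\{\gamma<t_*-t_-\}}+Q(t_-,z+W_\gamma)\one_{\{\gamma=t_*-t_-\}}\right].
\]
By It\^o's formula, $Q_\nu(t_*-s,z-z_0+W_s)$ is a bounded submartingale for $s\le t_*-t_-$. This gives the lower bound. It is a martingale until $z-z_0+W_s\ge A(\nu)\sqrt{t_*-s}$, and stopping at that time, or at $t_*-t_-$ if earlier, gives the upper bound.
\end{proof}

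The last lemma is where five and six are separated.

\begin{lemma}\label{lem_num}\
\begin{enumerate}[label=(\roman*)]
\item $A(2/5)>0.85$.
\item For every $\beta>0$ there are $\nu\in(0,1)$, $\theta$ and $a$ with $\nu<2\beta$, $\theta>4\beta$ and $a>A(\nu)$, and a finite stopping time $\rho$, such that $\ex[(1+\rho)^{-\theta}(a+W_\rho)^+]>a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=1-\nu$ and $M_k=\Psi_{s+k}(0)/\Psi_s(0)$, so that
\[
M_0=1,\qquad M_1=\sqrt2\,\Gamma\big(\tfrac{s+1}2\big)\big/\Gamma\big(\tfrac s2\big),\qquad M_{k+2}=(s+k)M_k .
\]
By \eqref{def_A}, $A(\nu)$ is the solution $a$ of
\begin{equation}\label{series}
\nu\sum_{k\ge0}M_k\frac{a^{k+1}}{(k+1)!}=M_1 .
\end{equation}
Direct evaluation gives the following values, rounded to four decimals.
\[
\begin{array}{c|c|c|c}
\nu&a&M_1&\text{first seven terms on the left of \eqref{series}}\\\hline
1/2&0.77&0.4780&0.4820\\
2/5&0.975&0.5504&0.5515\\
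1/4&1.37&0.6501&0.6521
\end{array}
\]
Hence $A(1/2)<0.77$, $A(2/5)<0.975$ and $A(1/4)<1.37$.

(i) By the Cauchy--Schwarz inequality, $M_{k+1}\le\sqrt{s+k}\,M_k$. For $\nu=2/5$ and $a=0.85$, the ratio of consecutive terms in \eqref{series} is thus at most $0.85\sqrt{k+0.6}/(k+2)<0.36$. The left-hand side is then less than $0.4\cdot0.85/0.64<0.54<M_1$.

(ii) We first note that $A$ is convex. The function $f_\nu$ is positive on $(-\infty,A(\nu))$, vanishes at $A(\nu)$, grows at most linearly there, and satisfies $f_\nu''-zf_\nu'=-\nu f_\nu$. So $\nu$ is the principal Dirichlet eigenvalue of the Ornstein--Uhlenbeck operator on this half-line. Equivalently, it is the exponential decay rate of the probability that the stationary Ornstein--Uhlenbeck process stays below $A(\nu)$. By Pr\'ekopa's theorem \cite{Prekopa}, the probability that a continuous Gaussian process stays below a level during a given interval is log-concave in the level. The eigenvalue is therefore a convex function of the level. It is also strictly decreasing, so its inverse $A$ is convex.

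Let $\Pi$ be the polygonal line in the $(a,p)$-plane with vertices
\[
(0,3),\qquad(0.77,\,1),\qquad(0.975,\,0.6),\qquad(1.37,\,0).
\]
By convexity and the table, $A(\nu)\le a$ whenever $(a,4\nu-1)\in\Pi$.

Next let $m_p\coloneqq\Psi_p'/\Psi_p$. It is positive and increasing, and $m_p'=p+zm_p-m_p^2$. For any real $k$,
\[
\frac d{dz}\big(m_p(z)\varphi(z-2k)\big)=(p+2km_p-m_p^2)\,\varphi(z-2k)\le(p+k^2)\,\varphi(z-2k).
\]
Integrate over $(-\infty,a]$ and put $\omega=a-2k$. This shows that $a\,m_p(a)<1$ whenever
\[
p<B_\omega(a)\coloneqq\frac{\varphi(\omega)}{a\,\Phi(\omega)}-\frac{(a-\omega)^2}4\qquad\text{for some }\omega .
\]
We have
\[
B_{-0.5}(a)\ge\frac{1.141}a-\frac{(a+0.5)^2}4,\qquad B_{-0.3}(a)\ge\frac{0.998}a-\frac{(a+0.3)^2}4 .
\]
Both right-hand sides are convex on $(0,1.4]$. The tangents to the first at $0.75$ and $1$, and to the second at $1.1$, give the following lower bounds.
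\[
\begin{array}{c|c|c|c}
\text{range of }a&\text{lower bound for }\sup_\omega B_\omega(a)&\text{its endpoint values exceed}&\text{values of $p$ on }\Pi\\\hline
{[0,\,0.77]}&3.12-2.654a&3.1,\ \ 1.07&3,\ \ 1\\
{[0.77,\,0.975]}&2.469-1.891a&1.01,\ \ 0.62&1,\ \ 0.6\\
{[0.975,\,1.37]}&2.094-1.525a&0.607,\ \ 0.004&0.6,\ \ 0
\end{array}
\]
Hence $a\,m_p(a)<1$ at every point of $\Pi$ with $a,p>0$.

We can now choose $\nu<2\beta$, $p>\max(8\beta-1,0)$ and $a>A(\nu)$ such that $a\,m_p(a)<1$:
\begin{itemize}
\item If $1/4<2\beta<1$, start from $\nu=2\beta$ and the point of $\Pi$ with $p=8\beta-1$, and perturb the three numbers slightly.
\item If $2\beta\le1/4$, take any $\nu<2\beta$ and $a>A(\nu)$, and then $p$ small. This works because $m_p(a)\to0$ as $p\downarrow0$.
\item If $2\beta\ge1$, take any $p>8\beta-1$, then $a$ small, and then $\nu$ close to $1$.
\end{itemize}
Put $\theta=(1+p)/2>4\beta$. Since $a\,m_p(a)<1$, there is $a'>a$ with $a'/\Psi_p(a')>a/\Psi_p(a)$. Let $\rho$ be the first time at which $a+W_t=a'\sqrt{1+t}$; it is finite by the law of the iterated logarithm. The martingale $(1+t)^{-p/2}\Psi_p\big((a+W_t)/\sqrt{1+t}\big)$ is bounded up to time $\rho$. Therefore
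\[
\ex\left[\frac{a+W_\rho}{(1+\rho)^\theta}\right]=a'\,\ex\big[(1+\rho)^{-p/2}\big]=\frac{a'\,\Psi_p(a)}{\Psi_p(a')}>a .\qedhere
\]
\end{proof}

\section{Future research}\label{sec_future}

We mention three questions that our arguments leave open.

The first is whether the threshold persists when the processes have a drift, or when the players discount at different rates. Both effects are negligible on short time scales, so we expect Parts IIb and IIc to have analogues. Part IIIa uses all time scales and may be more delicate.

The second concerns the undiscounted game with $n\ge6$. Numerically, the equation $\theta(a)=(n-1)\beta(a)$ appears to have two solutions. We expect the boundaries constructed in IIIb to be asymptotic to $a\sqrt t$ for the smaller one, and we do not know which equilibria, if any, correspond to the larger one.

The third is quantitative. Our constants are not explicit. Since five players are close to the threshold, their payoff in IIc may be a very small fraction of the monopoly value, and it would be interesting to compute it.

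\end{document}
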